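\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\ESM}{\mathrm{ESM}}
\newcommand{\MSE}{\mathrm{MSE}}

\begin{document}

\title{Optimal Delay and Onset Estimation in\\ Multi-Sensor Slope Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the onset of a slope change in $N$ normal data streams can be estimated at the moment of its quickest detection. The affected subset and the rates of change are unknown and may follow any pattern. The number of streams may be fixed or may grow like any power of $\log\gamma$, where $\gamma$ is the average run length (ARL). The optimal delay $D$ solves a scalar equation that involves the empirical distribution of the slopes. Our main result is that the smallest mean square error (MSE) compatible with this delay is asymptotically $dD^2/d\log\gamma$. We prove lower bounds for all stopping rules and estimators, and construct one procedure that attains both bounds without knowing the slopes. The root MSE is asymptotically at most a fraction $(2/(3\log\gamma))^{1/2}$ of the delay, however many sensors there are. We also show that the mixture procedure of Cao, Xie and Gebraeel, which is first-order optimal for fixed $N$, loses this property for every mixing probability when $N$ is proportional to $\log\gamma$.
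\end{abstract}

\section{Introduction}

A system that monitors degradation with many sensors has two tasks. It must raise an alarm soon after the degradation starts, and it must then report when the degradation started, because predictions of remaining life are counted from that time. The tasks compete, since an early alarm leaves few data for the estimate.

Cao, Xie and Gebraeel \cite{CXG} model degradation as a slope change in an unknown subset of the streams. They adapt the mixture statistic of \cite{XS} to this model and prove first-order optimality of its delay when the number $N$ of sensors is fixed. In their experiments, the main advantage of the procedure over mean-shift charts is its more accurate estimate of the change-point. They give no theory for this accuracy. Their optimality theorem also leaves out the regime of their ARL approximation, in which $N$ is proportional to the threshold, and their empirical Bayes variant is studied only by simulation.

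In this paper, we find the limits of both tasks. Let $K_\tau$ be $N$ times the Kullback--Leibler (KL) divergence from $\mathcal N(0,1)$ of the matched filter output at a randomly chosen sensor, $\tau$ time units after the change. The optimal delay $D$ at ARL $\gamma$ solves $K_D=\log\gamma$. Among procedures with this delay, the optimal mean square error of the estimated change-point is
\begin{equation}\label{law}
(1+o(1))\,\frac{d\,D^2}{d\log\gamma}.
\end{equation}
Hence the optimal curve of delay against ARL also determines the optimal estimation error. The same formula holds for few or many sensors, for sparse or dense changes, and for equal or unequal slopes. The reason is that the delay is governed by a relative entropy and the error by a relative Fisher information, and in normal noise the second is a derivative of the first. A single procedure attains both limits.

First-order delay bounds for non-stationary changes are proved in \cite{YKP,LTV} for a fixed model. Chan \cite{Chan} finds the optimal delay as $N\to\infty$ for sparse mean shifts of a common size. For one stream, offline estimation of a slope change goes back to \cite{Hinkley}, and optimal online rates are studied in \cite{HLM}. Confidence sets after an alarm are constructed in \cite{SR}, and computation of the offline multi-sensor fit is treated in \cite{ND}. On a fixed window after the change, our problem is an errors-in-variables model with one nuisance parameter per sensor. Its efficiency theory, for nuisance parameters sampled from a fixed law, is classical \cite{BR} and is the closest precedent for our information bound. To our knowledge, neither (\ref{law}) nor any sharp bound on the error at the alarm has been obtained for a multi-sensor slope change. We need no limiting law for the slopes, and the informative sensors may form a vanishing fraction of the total.

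Section \ref{sec:form} describes the model and Section \ref{sec:proc} the procedure. Section \ref{sec:theory} gives its ARL, delay and MSE. Section \ref{sec:opt} contains the lower bounds, Section \ref{sec:ex} works out examples, and Section \ref{sec:dis} discusses later alarms. The proofs are in the appendix.

\section{Assumptions and formulation}\label{sec:form}

As in \cite{CXG}, the pre-change means and variances are known. After standardization, sensor $n=1,\dots,N$ records
\[
x_{n,i}=c_n(i-\kappa)^++z_{n,i},\qquad i=1,2,\dots,
\]
where the $z_{n,i}$ are independent $\mathcal N(0,1)$ variables. The slope vector $c\neq0$ is unknown, and $c_n=0$ at an unaffected sensor. The change-point $\kappa\ge0$ is a real number, so degradation may begin between two samples. We write $\PP^c_\kappa$ for this law, $\PP_\infty$ for the law without a change, and $\mathcal F_t$ for the information at time $t$, including any auxiliary randomization.

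A procedure consists of a stopping time $T\ge1$ and an $\mathcal F_T$-measurable estimate $\hat\kappa$. Let $C(\gamma)=\{T:\E_\infty T\ge\gamma\}$, and define
\begin{align*}
\ESM^c(T)&=\sup_\kappa\operatorname{esssup}\E^c_\kappa\{(T-\kappa)^+\mid\mathcal F_{\lfloor\kappa\rfloor}\},\\
\SM^c(T)&=\sup_\kappa\E^c_\kappa\{T-\kappa\mid T>\kappa\},\\
\MSE^c(T,\hat\kappa)&=\sup_\kappa\E^c_\kappa\{(\hat\kappa-\kappa)^2\mid T>\kappa\}.
\end{align*}
The first two are the delays of Lorden and Pollak, and $\SM^c\le\ESM^c$.

Let $\phi$ be the standard normal density. For $\theta\in\mathbb R^N$, put
\[
q_\theta(u)=\frac1N\sum_{n=1}^N\phi(u-\theta_n),\qquad m_\theta=\Big(\log\frac{q_\theta}{\phi}\Big)',
\]
\[
K(\theta)=N\int q_\theta\log\frac{q_\theta}{\phi},\qquad J(\theta)=N\int q_\theta\,m_\theta^2 .
\]
Write $L=\log\gamma$ and $a(\tau)=(\tau^3/3)^{1/2}$. Define $D=D(c,\gamma)$ and $V=V(c,\gamma)$ by
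\[
K\big(a(D)\,c\big)=L,\qquad V=\frac{d\,D^2}{dL},
\]
and set $\theta^*=a(D)c$ and $J^*=J(\theta^*)$.

\begin{lemma}\label{lem:V}
For every $c\ne0$ and $\gamma>1$, $D$ is uniquely defined and
\[
V=\frac{4D^2}{3J^*}\le\frac{2D^2}{3L}.
\]
Equality holds if and only if all $N$ slopes are equal.
\end{lemma}

Let $w$ be the window length used below and let $M=\log(NwL)$. All limits are taken as $\gamma\to\infty$. The quantities $N$, $w$ and $c$ may depend on $\gamma$ in any way such that
\begin{equation}\label{ass}
M=L^{o(1)},\qquad D/L^{1/5}\to\infty,\qquad D\le w/2 .
\end{equation}
We assume (\ref{ass}) throughout.

\begin{remark}[Scope of the assumption]
The first condition holds whenever $N$ and $w$ are bounded by a power of $\log\gamma$. The second says that the change is gradual. It holds for fixed $N$ and $c$, where $D$ has order $L^{1/3}$. The third says that the window can hold the change. The last two conditions concern only the overall scale of $c$, so the sparsity, signs and relative sizes of the slopes are unrestricted.
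\end{remark}

\section{Detection procedures}\label{sec:proc}

We use the matched filter outputs of \cite{CXG},
\[
U_{n,k,t}=A_{t-k}^{-1/2}\sum_{i=k+1}^t(i-k)x_{n,i},\qquad A_\tau=\sum_{i=1}^\tau i^2,
\]
and write $U_{k,t}$ for their vector over the sensors. The window limited mixture procedure $\widetilde T_2$ of \cite{CXG} stops when $\max_k\sum_ng(U_{n,k,t})$ reaches a threshold, where $g(u)=\log(1-p_0+p_0e^{u^2/2})$ and $(t-w)^+\le k<t$.

\medskip\noindent{\bf Stopping rule.}
We fit the whole mixing distribution by the nonparametric maximum likelihood method of Kiefer and Wolfowitz \cite{KW}. Let $R=10\sqrt L$ and let $\mathcal Q$ be the set of densities $G*\phi$, where $G$ is a probability measure on $[-R,R]$. Define
\[
S(u)=\sup_{q\in\mathcal Q}\sum_{n=1}^N\log\frac{q(u_n)}{\phi(u_n)},\qquad
T_\star=\inf\Big\{t:\max_{(t-w)^+\le k<t}S(U_{k,t})\ge b\Big\},
\]
with $b=L+L^{2/3}$. The fixed-sample test based on such a statistic is studied in \cite{JZ16}. Let $\tilde k$ be a maximizing $k$ at time $T_\star$.

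\medskip\noindent{\bf Estimate of the change-point.}
Let $h=\min\{1/20,L^{-1/20}\}$. The estimate has three steps.

\emph{Step 1: choose a window after the change.} Draw independent uniform variables $\zeta_1,\zeta_2$ on $[0,1]$ and set
\[
\delta=h\exp\{\zeta_1+\lfloor\log(T_\star-\tilde k)-\zeta_1\rfloor\}.
\]
Let $[u]$ denote $u$ rounded down to the lattice $\delta(\mathbb Z+\zeta_2)$. Put $s=\lceil[\tilde k]+2\delta\rceil$, $t=\lfloor[T_\star]\rfloor$ and $\nu=t-s$. If $\nu<2$, report $\hat\kappa_\star=T_\star$. Otherwise compute $U=U_{s,t}$ and the orthogonal contrasts
\[
Y_n=\frac1{\beta_2}\Big(\sum_{i=s+1}^tx_{n,i}-\beta_1U_n\Big),\qquad
\beta_1=\sqrt{\frac{3\nu(\nu+1)}{2(2\nu+1)}},\quad \beta_2=\sqrt{\frac{\nu(\nu-1)}{2(2\nu+1)}}.
\]

\emph{Step 2: learn weights for the sensors.} Draw an independent $\xi\sim\mathcal N(0,I_N)$ and form
\[
U'=\sqrt{1-h}\,U-\sqrt h\,\xi,\qquad U''=\sqrt h\,U+\sqrt{1-h}\,\xi .
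\]
Let $\Gamma$ be the closed convex cone of vectors whose coordinates are ordered like those of $U'$. Let $\hat\theta$ be the Euclidean projection of $h^{-1/2}U''$ onto $\Gamma$, which is an isotonic regression.

\emph{Step 3: extrapolate backwards.} Let $\hat\rho$ be $\langle\hat\theta,Y\rangle/\|\hat\theta\|^2$ clipped to $[0,3h]$, with $0/0=0$. Report
\[
\hat\kappa_\star=s-\varphi(\hat\rho),\qquad \varphi(\rho)=\frac{\rho\sqrt{A_\nu}}{\beta_2-\rho\beta_1}.
\]
Since $\beta_1\le3\beta_2$ and $\sqrt{A_\nu}\le(2\nu+1)\beta_2$, we have $0\le\varphi(\hat\rho)\le\nu$. Thus $|\hat\kappa_\star-T_\star|\le2w$ always.

\begin{remark}[Role of the randomization]
Step 1 is a randomized form of Le Cam's discretization device. With high probability it returns a window that does not depend on the data, which removes the effect of stopping. Step 2 splits a normal observation in two \cite{LDWR} and regresses one part on the other to learn a posterior mean, as is done with replicates in \cite{ISSM}. Averaging $\hat\kappa_\star$ over $(\zeta_1,\zeta_2,\xi)$ gives a nonrandomized estimate whose MSE is no larger.
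\end{remark}

\section{Theoretical properties of the detection procedure}\label{sec:theory}

\noindent{\bf Average run length (ARL).}
Fitting the mixing distribution requires only a lower order increase in the threshold.

\begin{theorem}[ARL of $T_\star$]\label{thm:ARL}
For all large $\gamma$ and all $t\ge1$, $\PP_\infty\{T_\star=t\mid T_\star\ge t\}\le1/\gamma$. In particular, $T_\star\in C(\gamma)$.
\end{theorem}

\noindent{\bf Expected detection delay (EDD).}
When $U\sim\mathcal N(\theta,I_N)$, the statistic $S(U)$ is close to $K(\theta)$. This leads to the next bound.

\begin{theorem}[EDD of $T_\star$]\label{thm:EDD}
For all large $\gamma$, $\ESM^c(T_\star)\le(1+2L^{-1/5})D$.
\end{theorem}

\noindent{\bf Mean square error (MSE).}
The weights of Step 2 do as well as the posterior mean $m_\theta$, although the slopes are unknown.

\begin{theorem}[MSE of $\hat\kappa_\star$]\label{thm:MSE}
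We have $\MSE^c(T_\star,\hat\kappa_\star)\le(1+o(1))V$. Moreover, under $\PP^c_\kappa\{\,\cdot\mid T_\star>\kappa\}$ and uniformly in $\kappa$,
\[
\frac{\sqrt3\,\|\hat\theta\|}{2\nu}\,(\hat\kappa_\star-\kappa)\ \Longrightarrow\ \mathcal N(0,1).
\]
\end{theorem}

The second statement gives a confidence interval for the change-point that is available at the alarm and has asymptotically exact coverage.

\section{Optimality}\label{sec:opt}

\noindent{\bf Optimality criteria.}
We compare $(T_\star,\hat\kappa_\star)$ with procedures that are told the list of slopes, up to a common factor close to one. They are not told which sensor has which slope. Fix any sequence $\eta$ with
\[
L^{-1/5}\le\eta=o(M^{-4}),
\]
and let
\[
\mathcal B(c)=\{\lambda\,\pi c:\ 1\le\lambda\le1+\eta,\ \pi\text{ a permutation of the sensors}\}.
\]
For a procedure that treats the sensors symmetrically, as $\widetilde T_2$ does, the permutation has no effect.

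Let $\bar P_\theta$ be the law of $\pi\theta+Z$, with $\pi$ uniform and $Z\sim\mathcal N(0,I_N)$. Let $F_\theta$ be its density relative to $\mathcal N(0,I_N)$, and put
\[
\bar K(\theta)=\int\log F_\theta\,d\bar P_\theta,\qquad \bar J(\theta)=\int\|\nabla\log F_\theta\|^2\,d\bar P_\theta .
\]
These $N$-dimensional quantities reduce to the scalar integrals $K$ and $J$.

\begin{lemma}\label{lem:perm}
Let $R\ge5$, $x>0$ and $\|e^x\theta\|_\infty\le R$. Then
\[
0\le\bar K(\theta)-K(\theta)\le R(1+\log N),\qquad
\bar J(\theta)\le J(e^x\theta)+\frac{R(1+\log N)}{x}.
\]
\end{lemma}

\begin{theorem}[Lower bounds]\label{thm:low}
Let $T\in C(\gamma)$ and let $\hat\kappa$ be any estimate. Both may depend on $c$.
\begin{itemize}
\item[(i)] For all large $\gamma$, $\max_\pi\SM^{\pi c}(T)\ge(1-3L^{-1/5})D$.
\item[(ii)] If $\sup_{c'\in\mathcal B(c)}\SM^{c'}(T)\le(1+O(\eta))D$, then
\[
\sup_{c'\in\mathcal B(c)}\MSE^{c'}(T,\hat\kappa)\ge(1-o(1))V .
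\]
\end{itemize}
\end{theorem}

Replacing $c$ by $\lambda\pi c$ multiplies $D$ by $\lambda^{-2/3}$ and $V$ by $\lambda^{-4/3}$. Theorems \ref{thm:ARL}--\ref{thm:MSE} hold along every sequence satisfying (\ref{ass}), hence uniformly over $\mathcal B(c)$. This gives the main result.

\begin{corollary}[Joint optimality]\label{cor}
The minimax delay over $\mathcal B(c)$ in the class $C(\gamma)$ is $(1+O(L^{-1/5}))D$, under both Lorden's and Pollak's criteria. Among procedures in $C(\gamma)$ whose delay on $\mathcal B(c)$ is at most $(1+2\eta)D$,
\[
\inf_{(T,\hat\kappa)}\ \sup_{c'\in\mathcal B(c)}\MSE^{c'}(T,\hat\kappa)=(1+o(1))\,\frac{d\,D^2}{d\log\gamma}.
\]
The procedure $(T_\star,\hat\kappa_\star)$, which does not depend on $c$, attains both limits.
\end{corollary}

\begin{remark}[First-order optimal competitors]
The proof uses $\eta=o(M^{-4})$ only to obtain $\eta\to0$ and $J((1+2\sqrt\eta)\theta^*)\sim J^*$. Whenever $J(\lambda\theta^*)\sim J^*$ for every sequence $\lambda\to1$, any $\eta\to0$ with $\eta\ge L^{-1/5}$ is allowed. This is the case in the first three examples of Section \ref{sec:ex}.
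\end{remark}

\noindent{\bf The mixture procedure with many sensors.}
The optimality of $\widetilde T_2$ for fixed $N$ does not extend to the regime in which $N$ is proportional to the threshold.

\begin{proposition}\label{prop}
Suppose that $L/N\to\alpha\in(0,\infty)$, that $\|\theta^*\|_\infty$ is bounded, and that the empirical distribution of the coordinates of $\theta^*$ converges weakly. Then for every fixed $p_0\in(0,1]$ and all thresholds with $\widetilde T_2\in C(\gamma)$,
\[
\liminf_{\gamma\to\infty}\ \E^c_0\{\widetilde T_2\}/D>1 .
\]
\end{proposition}

\section{Examples}\label{sec:ex}

\noindent{\bf Few sensors.}
The difference $\|\theta\|^2/2-K(\theta)$ is $N$ times a mutual information and lies in $[0,N\log N]$. The difference $\|\theta\|^2-J(\theta)$ is $N$ times a Bayes risk and lies in $[0,N]$. So if $N\log N=o(L)$, then with $\Delta=\|c\|$,
\[
D\sim(6L/\Delta^2)^{1/3},\qquad V\sim\frac{4}{\Delta^2D}\sim\frac{2D^2}{3L}.
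\]
The delay is that of \cite{CXG}. The error is that of a single straight line fitted to $D$ observations and extended back to the baseline.

\medskip\noindent{\bf Many weak slopes of both signs.}
Let half of the slopes equal $c_0$ and half equal $-c_0$, and let $N/L\to\infty$. If the coordinates of $\theta$ are $\pm r$, then $m_\theta(u)=r\tanh(ru)$. Hence $J\sim Nr^4$ and $K\sim Nr^4/4$ as $r\to0$, and
\[
D\sim\big(6c_0^{-2}\sqrt{L/N}\big)^{1/3},\qquad V\sim\frac{D^2}{3L}.
\]

\noindent{\bf A sparse change.}
Let a fraction $p\to0$ of the sensors have slope $c_0$, and let $2L/(Np^2)\to y\in(0,\infty)$. If the nonzero coordinates of $\theta$ equal $r$, dominated convergence gives $J\sim Np^2r^2e^{r^2}$ and $K\sim Np^2(e^{r^2}-1)/2$ for bounded $r$. Therefore
\[
D\sim\big(3c_0^{-2}\log(1+y)\big)^{1/3},\qquad
V\sim\frac{2D^2}{3L}\cdot\frac{y}{(1+y)\log(1+y)} .
\]
As the change becomes sparser the delay grows, but the error becomes a smaller fraction of the delay.

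\medskip\noindent{\bf Comparison with the mixture procedure.}
If all slopes equal $c_0$, then $D=(6L/(Nc_0^2))^{1/3}$. The law of $\widetilde T_2$ does not change when half of the signs are reversed. Let $N/L\to\infty$ and let both slope vectors satisfy (\ref{ass}). By Theorem \ref{thm:low}(i) and the second example, the worst-case delay of $\widetilde T_2$ at ARL $\gamma$ is at least $(1-o(1))(N/L)^{1/6}$ times that of $T_\star$, for any choice of $p_0$.

\section{Discussion: the value of waiting}\label{sec:dis}

A later alarm gives a better estimate, and the same curve describes the gain. Let $\gamma'\ge\gamma$ with $\log\gamma'=O(L)$ and $D'=D(c,\gamma')\le w/2$. Our procedure run at level $\gamma'$ has delay about $D'$ and error at most $(1+o(1))V(c,\gamma')$. Conversely, let $T\in C(\gamma)$ stop within $(1+O(\eta))D'$ of the change with conditional probability tending to one, uniformly over $\kappa$ and $\mathcal B(c)$. Then its worst-case error is at least $(1-o(1))V(c,\gamma')$. To see this, define $t_0$ with $D'$ in the proof of Theorem \ref{thm:low}, use the hypothesis in place of Step 2, and note that $D'=O(D)$ by (\ref{grow}). In this range, raising the threshold is therefore an optimal way to trade delay for accuracy.

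Our results are asymptotic. The exponents in $b$ and $h$ were chosen to keep the proofs short, and we make no claim about performance at moderate ARL. We have not determined the error of the maximizing index of $\widetilde T_2$. The regime in which $\log N$ is comparable to $\log\gamma$ is also not covered.

\appendix

\section{Properties of $K$, $J$ and $S$}

Except in Lemmas \ref{lem:V} and \ref{lem:perm}, $\gamma$ is taken to be large. The letter $C$ denotes absolute constants. A probability is \emph{negligible} if it is $O((NwL)^{-r})$ for every fixed $r$, uniformly in $\kappa$ and in the window considered. For example, $e^{-M^2/2}$ is negligible.

Given $\theta$, let $\Theta$ be a uniformly chosen coordinate of $\theta$ and let $Z$ be an independent standard normal variable. Then $m_\theta(u)$ and $v_\theta(u)=m_\theta'(u)$ are the conditional mean and variance of $\Theta$ given $\Theta+Z=u$. In particular, $m_\theta$ is nondecreasing. We write $m$ and $v$ for their values at $\Theta+Z$, so that $J(\theta)=N\E m^2=N\E\,\Theta m$.

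\begin{proof}[Proof of Lemma \ref{lem:V}]
We use the following facts about observing $\sqrt\sigma X+Z$, where $X$ is a bounded random vector and $Z$ is standard normal. The mutual information $I(\sigma)$ has derivative $\mathrm{mmse}(\sigma)/2$, and $\mathrm{mmse}$ is nonincreasing \cite{GSV}. In dimension one, $-\mathrm{mmse}'$ is the mean square of the posterior variance \cite{GWSV}. The divergence of the output from the standard normal law is $\sigma\E\|X\|^2/2-I(\sigma)$. With $\sigma=e^{2x}$ we obtain
\begin{equation}\label{dB}
\frac{d}{dx}K(e^x\theta)=J(e^x\theta),\qquad \frac{d}{dx}J(e^x\theta)=2J(e^x\theta)+2N\E v^2,
\end{equation}
where $v$ is computed at $e^x\theta$. In the same way, $\frac d{dx}\bar K(e^x\theta)=\bar J(e^x\theta)$, and this derivative is nondecreasing.

Integrating (\ref{dB}) from $-\infty$ gives $J\ge2K$. Equality holds exactly when $v\equiv0$, that is, when all coordinates are equal. It follows that
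\begin{equation}\label{grow}
\lambda\mapsto K(\lambda\theta)/\lambda^2\ \text{ is nondecreasing.}
\end{equation}
Hence $K(a(\tau)c)$ increases smoothly from $0$ to $\infty$, with derivative $3J(a(\tau)c)/(2\tau)>0$. Thus $dD/dL=2D/(3J^*)$ and $V=4D^2/(3J^*)$. Finally, $J^*\ge2L$.
\end{proof}

\begin{lemma}[Regularity]\label{lem:reg}
\begin{itemize}
\item[(a)] $\|\theta^*\|_\infty\le3\sqrt L$.
\item[(b)] If $\|\theta\|_\infty\le R$, then $N\E v^2\le M^2J(\theta)+1$.
\item[(c)] $J(\lambda\theta^*)\le CM^2L$ for $0\le\lambda\le1+M^{-2}$, and $J(\lambda\theta^*)\sim J^*$ if $\lambda-1=o(M^{-2})$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The half-line that starts at $\theta_n$ and points away from $0$ has mass $x\ge1/(2N)$ under $q_\theta$ and mass $y\le e^{-\theta_n^2/2}$ under $\phi$. Data processing gives $K(\theta)\ge Nx\log(x/(ey))$. Hence $\theta_n^2\le4K(\theta)+2\log(2eN)$.

(b) Normal integration by parts in $Z$ gives
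\[
\E\{Zm(\Theta-m)^2\}=\E\{v(\Theta-m)^2\}-2\E\{mv(\Theta-m)\}=\E v^2 .
\]
Splitting the left side according to whether $|Z|\le M$, we get
\[
\E v^2\le M\,\E\{|m|v\}+8R^3\phi(M)\le\tfrac12M^2\E m^2+\tfrac12\E v^2+8R^3\phi(M).
\]
This proves (b), since $NR^3\phi(M)\to0$.

(c) Let $j(x)=J(e^x\theta^*)$. By (a), (b) and (\ref{dB}), $0\le\frac d{dx}\log(1+j)\le3M^2$ for $x\le1$. With $x_0=1/(3M^2)$,
\[
L=\int_{-\infty}^0j\ \ge\ x_0\,j(-x_0)\ \ge\ x_0\{(1+J^*)/e-1\}.
\]
So $J^*\le CM^2L$. Both claims now follow from the bound on the logarithmic derivative.
\end{proof}

Write $\ell_\theta(u)=\sum_n\log(q_\theta/\phi)(u_n)$. This function is convex, with gradient $(m_\theta(u_n))_n$.

\begin{lemma}[Concentration]\label{lem:conc}
Let $\theta=\lambda\theta^*$ with $0\le\lambda\le1+M^{-2}$, and let $U\sim\mathcal N(\theta,I_N)$. Except with negligible probability, each of
\[
\ell_\theta(U)-K(\theta),\qquad\sum_n\theta_nm_\theta(U_n)-J(\theta),\qquad\sum_nm_\theta(U_n)^2-J(\theta)
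\]
is at most $L^{3/5}$ in absolute value.
\end{lemma}

\begin{proof}
Each quantity is a sum of $N$ independent centered terms. Put $Z_n=U_n-\theta_n$, $m_n=m_\theta(U_n)$, $v_n=v_\theta(U_n)$ and $d_n=m_n-\theta_n$. As in \cite{JZ09}, Jensen's inequality under the posterior gives
\[
\exp\Big\{\frac{(m_n-U_n)^2+v_n}2\Big\}\le\frac{N}{\sum_ie^{-(U_n-\theta_i)^2/2}}\le Ne^{Z_n^2/2}.
\]
Hence $v_n\le Z_n^2+2\log N$ and $|d_n|\le2|Z_n|+\sqrt{2\log N}$.

By the Gaussian Poincar\'e inequality, the three variances are at most
\[
\sum_n\E m_n^2=J(\theta),\qquad\sum_n\theta_n^2\E v_n^2\le2\sum_n\E(m_n^2+d_n^2)v_n^2,\qquad4\sum_n\E m_n^2v_n^2 .
\]
On $|Z_n|\le M$ we have $v_n\le2M^2$ and $|d_n|\le3M$. The complementary events contribute at most $CNR^6e^{-M^2/2}=o(1)$. By Lemma \ref{lem:reg}(b) and (c), each variance is at most $CM^4(J(\theta)+1)\le L^{1+o(1)}$.

The function $\log(q_\theta/\phi)$ is $R$-Lipschitz. Also $\theta_nm_n=\theta_n^2+\theta_nd_n$ and $m_n^2=\theta_n^2+2\theta_nd_n+d_n^2$. Write $\|X\|_p=(\E|X|^p)^{1/p}$. Then every centered term has $\|\cdot\|_M\le C(R\sqrt M+M)$. Rosenthal's inequality, with the constant from \cite{JSZ}, states that for independent centered $X_n$ and $p\ge2$,
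\[
\Big\|\sum X_n\Big\|_p\le Cp\Big\{\Big(\sum\E X_n^2\Big)^{1/2}+\Big(\sum\E|X_n|^p\Big)^{1/p}\Big\}.
\]
Take $p=M$ and note that $N^{1/M}\le e$. Each sum has $\|\cdot\|_M\le L^{1/2+o(1)}$. By Markov's inequality it exceeds $L^{3/5}$ in absolute value with probability at most $L^{-M/20}$, which is negligible.
\end{proof}

The next proof follows the entropy method of \cite{Zhang}.

\begin{lemma}[Cost of fitting]\label{lem:fit}
For any $\theta\in\mathbb R^N$, $U\sim\mathcal N(\theta,I_N)$ and $x>0$,
\[
\PP\{S(U)\ge\ell_\theta(U)+x\}\le\exp(CRM^2-x).
\]
\end{lemma}

\begin{proof}
Every $q\in\mathcal Q$ is entire and satisfies $|q(u+iy)|\le e^{y^2/2}$. By Cauchy's estimate, its $j$th Taylor coefficient at a real point is at most $e^22^{-j}$ in modulus. Let $\varepsilon_0=1/(16NR)$. At each integer within distance $1$ of $[-R-M,R+M]$, round the first $CM$ coefficients to precision $\varepsilon_0/C$. This divides $\mathcal Q$ into at most $e^{CRM^2}$ classes, and members of one class differ by at most $\varepsilon_0$ on that interval.

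Choose a member $q$ of each class. Let $\bar q=q+\varepsilon_0$ on the interval and $\bar q(u)=\phi(|u|-R)$ outside it. Then $\bar q$ dominates its class and $\int\bar q\le1+1/N$. The inequality of arithmetic and geometric means gives
\[
\E\prod_n\frac{\bar q}{q_\theta}(U_n)\le\Big(\frac1N\sum_n\int\phi(u-\theta_n)\frac{\bar q(u)}{q_\theta(u)}\,du\Big)^N=\Big(\int\bar q\Big)^N\le e .
\]
Apply Markov's inequality and sum over the classes.
\end{proof}

\section{Proofs of Theorems \ref{thm:ARL}--\ref{thm:MSE}: ARL, EDD and MSE}

Put $\varepsilon=L^{-1/5}$, so that $1/D=o(\varepsilon)$ and $\sqrt\varepsilon=h^2$. For real $k<t$ let $r_{k,t}=((i-k)^+)_{1\le i\le t}$. Comparison of sums with integrals gives
\begin{equation}\label{norm}
a(t-k)\le\|r_{k,t}\|\le a(t-k+1).
\end{equation}
It also shows that two such vectors, with the same $t$ and with $t-k$ equal to $\tau_1$ and $\tau_2$, $1\le\tau_1\le\tau_2$, make an angle with cosine
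\begin{equation}\label{cos}
\tfrac12\sqrt y\,(3-y)\,\{1+O(1/\tau_1)\},\qquad y=\tau_1/\tau_2 .
\end{equation}
Under $\PP^c_\kappa$ we have $U_{k,t}\sim\mathcal N(\lambda_{k,t}\theta^*,I_N)$, where
\[
\lambda_{k,t}=\frac{\langle r_{k,t},r_{\kappa,t}\rangle}{\|r_{k,t}\|\,a(D)}\ge0 .
\]

\begin{proof}[Proof of Theorem \ref{thm:ARL}]
Apply Lemma \ref{lem:fit} with $\theta=0$. Under $\PP_\infty$, the statistic reaches $b$ at a given time $t$ with probability at most $we^{CRM^2-b}\le1/(2\gamma)$. This event depends only on the last $w$ observations, so
\[
\PP_\infty\{T_\star=t\}\le\PP_\infty\{T_\star>t-w\}/(2\gamma).
\]
If the claim holds before time $t$, then
\[
\PP_\infty\{T_\star\ge t\}\ge(1-1/\gamma)^w\,\PP_\infty\{T_\star>t-w\}\ge\tfrac12\PP_\infty\{T_\star>t-w\}.
\]
The claim follows by induction on $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:EDD}]
Divide the time after $\lceil\kappa\rceil$ into consecutive windows of length $\tau_0=\lceil(1+\varepsilon)D\rceil\le w$. Their filter outputs are independent of each other and of $\mathcal F_{\lfloor\kappa\rfloor}$. Each has the form $\lambda\theta^*+Z$, with $Z\sim\mathcal N(0,I_N)$ and $\lambda\ge1+\varepsilon$. Put $\theta=(1+\varepsilon)\theta^*$. Since $q_\theta\in\mathcal Q$ and $\ell_\theta$ is convex,
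\[
S(\lambda\theta^*+Z)\ge\ell_\theta(\theta+Z)+\Big(\frac\lambda{1+\varepsilon}-1\Big)\sum_n\theta_nm_\theta(\theta_n+Z_n).
\]
By (\ref{grow}), $K(\theta)\ge L+2L^{4/5}$. By Lemma \ref{lem:conc}, the first term is at least $b$ and the second is nonnegative, except with a negligible probability $\varpi$. Hence
\begin{equation}\label{tail}
\PP^c_\kappa\{T_\star-\kappa>1+j\tau_0\mid\mathcal F_{\lfloor\kappa\rfloor}\}\le\varpi^j,\qquad j\ge1 .
\end{equation}
It follows that $\ESM^c(T_\star)\le1+\tau_0/(1-\varpi)\le(1+2\varepsilon)D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MSE}]
\emph{Step 1: the alarm gives a rough location.} We show that, given $T_\star>\kappa$ and except with negligible probability,
\begin{equation}\label{pilot}
|T_\star-\kappa-D|\le2\varepsilon D,\qquad|\tilde k-\kappa|\le Ch^2D .
\end{equation}
Let $B$ be the event that $S(U_{k,t})\ge b$ for some window with $\kappa<t\le\kappa+1+\tau_0$, $t-k\le w$ and $\lambda_{k,t}\le1$. For each such window, Lemmas \ref{lem:conc} and \ref{lem:fit} give $S(U_{k,t})\le L+2L^{3/5}<b$, except with negligible probability. There are at most $2w^2$ windows, so $\PP^c_\kappa(B)$ is negligible. The event $B$ is independent of $\mathcal F_{k_1}$, where $k_1=(\lfloor\kappa\rfloor-w)^+$. By Theorem \ref{thm:ARL},
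\[
\PP^c_\kappa\{B\mid T_\star>\kappa\}\le\PP^c_\kappa(B)\,\frac{\PP_\infty\{T_\star>k_1\}}{\PP_\infty\{T_\star>\kappa\}}\le2\,\PP^c_\kappa(B).
\]
By this bound and (\ref{tail}), we may assume that $T_\star-\kappa\le1+\tau_0$ and $\lambda_{\tilde k,T_\star}>1$. Then (\ref{norm}) gives $T_\star-\kappa>D-1$, and the cosine between $r_{\tilde k,T_\star}$ and $r_{\kappa,T_\star}$ is at least $1-2\varepsilon$. In (\ref{cos}) this first forces $y$ to be bounded away from zero, so the error term is $O(1/D)=o(\varepsilon)$. Since $1-\sqrt y(3-y)/2\ge(1-\sqrt y)^2$, it then forces $1-y\le C\sqrt\varepsilon$. This proves (\ref{pilot}).

\emph{Step 2: a fixed window.} Consider a nonrandom window $(s,t]$ with
\begin{equation}\label{win}
hD/3\le s-\kappa\le2.1\,hD,\qquad|t-s-D|\le4hD .
\end{equation}
Let $\hat\kappa_{s,t}$ be the estimate that Section \ref{sec:proc} computes from this window. It is independent of $\{T_\star>\kappa\}$. Put $d=s-\kappa$. The vectors $U$ and $Y$ are independent, with laws $\mathcal N(\theta,I_N)$ and $\mathcal N(\rho\theta,I_N)$, where
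\[
\theta=(\sqrt{A_\nu}+d\beta_1)\,c=(1+O(h))\,\theta^*,\qquad\rho=\frac{d\beta_2}{\sqrt{A_\nu}+d\beta_1}\in[h/4,2h].
\]
Moreover, $d=\varphi(\rho)$, and $\varphi'\sim2\nu/\sqrt3\sim2D/\sqrt3$ uniformly on $[0,3h]$.

Let $\theta'=\sqrt{1-h}\,\theta$. Then $U'\sim\mathcal N(\theta',I_N)$ and $h^{-1/2}U''=\theta+h^{-1/2}Z''$, where $Z''$ is standard normal and independent of $U'$. The projection of a standard normal vector onto the monotone cone in $\mathbb R^N$ has expected squared norm $\sum_{j\le N}1/j$ \cite{ALMT}. That norm is a $1$-Lipschitz function of the vector. Gaussian concentration, applied to $Z''$ and $-Z''$, shows that except with negligible probability
\begin{equation}\label{cone}
\sup\{|\langle\omega,Z''\rangle|:\omega\in\Gamma,\ \|\omega\|\le1\}\le2M .
\end{equation}

The vector $(m_{\theta'}(U'_n))_n$ lies in $\Gamma$ because $m_{\theta'}$ is nondecreasing. Let $\omega_0$ be its normalization. By Lemmas \ref{lem:reg}(c) and \ref{lem:conc}, $\langle\omega_0,\theta\rangle\ge(1-o(1))\sqrt{J^*}$, except with negligible probability. The norm $\|\hat\theta\|$ is the maximum of $\langle\omega,h^{-1/2}U''\rangle$ over $\omega\in\Gamma$ with $\|\omega\|\le1$, and it is attained at $\hat\omega=\hat\theta/\|\hat\theta\|$. So (\ref{cone}) gives
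\[
\|\hat\theta\|\ge(1-o(1))\sqrt{J^*},\qquad\big|\,\|\hat\theta\|-\langle\hat\omega,\theta\rangle\big|\le2Mh^{-1/2}.
\]
Before clipping,
\[
\|\hat\theta\|(\hat\rho-\rho)=\langle\hat\omega,Y-\rho\theta\rangle+\rho\,\big(\langle\hat\omega,\theta\rangle-\|\hat\theta\|\big).
\]
Given $(U,\xi)$, the first term is exactly standard normal. The second is at most $4M\sqrt h=o(1)$ in absolute value. Clipping does not increase the error, and it bounds the error on the exceptional events. Therefore
\begin{equation}\label{fixed}
\E^c_\kappa(\hat\kappa_{s,t}-\kappa)^2\le(1+o(1))\frac{4D^2}{3J^*}=(1+o(1))V,
\end{equation}
uniformly over windows satisfying (\ref{win}). Since $h\sqrt{J^*}\to\infty$, clipping occurs with vanishing probability. Hence the normal limit in the theorem holds for $\hat\kappa_{s,t}$.

\emph{Step 3: the selected window.} Fix $\zeta=(\zeta_1,\zeta_2)$. Let $\mathcal W(\zeta)$ be the set of windows produced by all integer pairs $(\tilde k,T_\star)$ that satisfy (\ref{pilot}). This set does not depend on the data, and each member satisfies (\ref{win}). Over these pairs, $\log(T_\star-\tilde k)$ stays within $Ch^2$ of $\log D$, so $\delta$ takes at most two values, both of order $hD$. For each value, $[\tilde k]$ and $[T_\star]$ take at most two values each. Thus $|\mathcal W(\zeta)|\le8$.

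There is only one window unless, modulo one, $\zeta_1$ is within $Ch^2$ of $\log D$, or $\zeta_2$ is within $Ch$ of $\kappa/\delta$ or of $(\kappa+D)/\delta$. These cases have probability $O(h)$, so $\E|\mathcal W(\zeta)|=1+O(h)$. On the event (\ref{pilot}),
\[
(\hat\kappa_\star-\kappa)^2\le\sum_{(s,t]\in\mathcal W(\zeta)}(\hat\kappa_{s,t}-\kappa)^2 .
\]
By (\ref{fixed}), this event contributes at most $(1+o(1))V$ to the conditional MSE. On its complement we use $|\hat\kappa_\star-\kappa|\le T_\star-\kappa+2w$, whose conditional fourth moment is $O(w^4)$ by (\ref{tail}). By the Cauchy--Schwarz inequality the contribution is negligible, while $V\ge1/L$ by (\ref{ass}) and Lemma \ref{lem:reg}(c). This proves the MSE bound. With probability tending to one, the selected window is the only member of $\mathcal W(\zeta)$, which gives the normal limit.
\end{proof}

\section{Proofs for optimality}

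\begin{proof}[Proof of Lemma \ref{lem:perm}]
We use the usual chain rule comparison of sampling with and without replacement; see \cite{HNW} for related bounds that do not depend on $N$. Let $U=\pi\theta+Z$ have law $\bar P_\theta$. Every marginal has density $q_\theta$, so
\[
\bar K(\theta)-K(\theta)=\sum_nI(U_n;U_1,\dots,U_{n-1})\ge0 .
\]
By data processing, the $n$th term is at most the mutual information between $U_n$ and the labels that $\pi$ assigns to the first $n-1$ sensors. Given these labels, $U_n$ has a density $\tilde q$ that averages $j=N-n+1$ of the densities $\phi(\cdot-\theta_i)$, sampled without replacement. KL divergence is at most $\chi^2$ divergence, so the term is at most
\[
\int\frac{\operatorname{Var}\tilde q(u)}{q_\theta(u)}\,du\le\frac1j\int\frac{N^{-1}\sum_i\phi(u-\theta_i)^2}{q_\theta(u)}\,du\le\frac1j\int\max_i\phi(u-\theta_i)\,du\le\frac{1+2R/\sqrt{2\pi}}{j}\le\frac Rj .
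\]
Summing over $j$ proves the first claim whenever $\|\theta\|_\infty\le R$. The second follows from it and from the monotonicity of $J$ and $\bar J$ along rays:
\[
x\bar J(\theta)\le\bar K(e^x\theta)-\bar K(\theta)\le K(e^x\theta)-K(\theta)+R(1+\log N)\le xJ(e^x\theta)+R(1+\log N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $H=\lceil D\rceil$. As in \cite{Lai}, there is an integer $k_0\ge0$ with $\PP_\infty\{T>k_0\}>0$ and
\[
\PP_\infty\{T\le k_0+H\mid T>k_0\}\le2H/\gamma .
\]
Otherwise $\PP_\infty\{T>jH\}\le(1-2H/\gamma)^j$ for all $j$, and $\E_\infty T\le\gamma/2$. Put
\[
t_1=k_0+\lfloor(1-2\eta)D\rfloor,\qquad t_0=k_0+\lceil(1+\sqrt\eta)D\rceil,\qquad\mathcal I=[k_0,\,k_0+\eta D/2].
\]
For $\kappa\in\mathcal I$ let $\lambda(\kappa)=\|r_{k_0,t_0}\|/\|r_{\kappa,t_0}\|$, which lies in $[1,1+\eta]$ by (\ref{norm}). A later change is thus paired with steeper slopes, so that the signal energy at time $t_0$ is constant. Let $Q_\kappa$ be the average over $\pi$ of $\PP_\kappa^{\lambda(\kappa)\pi c}\{\,\cdot\mid T>k_0\}$, and let $Q_\infty=\PP_\infty\{\,\cdot\mid T>k_0\}$. The event $\{T>k_0\}$ is independent of the observations after $k_0$.

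\emph{Step 1: the alarm is not early.} On $\mathcal F_{t_1}$ we have $dQ_\kappa/dQ_\infty=F_\theta(U)$, where $U$ is the vector of inner products of the streams with $r_{\kappa,t_1}/\|r_{\kappa,t_1}\|$, and $\theta=\lambda(\kappa)\|r_{\kappa,t_1}\|c$. By (\ref{norm}), $\theta=\lambda'\theta^*$ with $\lambda'\le1-\eta$. By (\ref{grow}) and Lemma \ref{lem:perm}, the mean of $\log F_\theta(U)$ under $Q_\kappa$ is
\[
\bar K(\theta)\le(1-\eta)^2L+L^{1/2+o(1)}\le(1-3\eta/2)L .
\]
Since $F_\theta$ is symmetric, $\log F_\theta(U)$ has the same law under $\bar P_\theta$ as under $\mathcal N(\theta,I_N)$. The Poincar\'e inequality bounds its variance by $\bar J(\theta)$. This is at most $L^{1+o(1)}$, by Lemma \ref{lem:perm} with $x=L^{-1/4}$ and Lemma \ref{lem:reg}(c). A change of measure and Chebyshev's inequality give, uniformly on $\mathcal I$,
\begin{equation}\label{early}
Q_\kappa\{T\le t_1\}\le e^{(1-\eta)L}\,\frac{2H}\gamma+\frac{L^{1+o(1)}}{(\eta L/2)^2}=o(\eta).
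\end{equation}
Take $\kappa=k_0$, for which $\lambda(\kappa)=1$, and $\eta=L^{-1/5}$. Then $\max_\pi\SM^{\pi c}(T)\ge(t_1-k_0)(1-o(\eta))$, which proves (i).

\emph{Step 2: the alarm is not late.} Under the hypothesis of (ii), the $Q_\kappa$-mean of $(T-\kappa)^+$ is at most $(1+O(\eta))D$. On the other hand,
\[
(T-\kappa)^+\ge(t_1-\kappa)\mathbf 1\{T>t_1\}+(t_0-t_1)\mathbf 1\{T>t_0\}.
\]
Here $t_1-\kappa\ge(1-3\eta)D$ and $t_0-t_1\ge\sqrt\eta D$. With (\ref{early}) we obtain $Q_\kappa\{T>t_0\}=O(\sqrt\eta)$. Hence the event $B=\{t_1<T\le t_0\}$ satisfies $Q_\kappa(B)\to1$ uniformly on $\mathcal I$. Note that $B\subset\{T>\kappa\}$ and that $\hat\kappa\mathbf 1_B$ is $\mathcal F_{t_0}$-measurable.

\emph{Step 3: the information about $\kappa$.} Now let $\theta=\|r_{k_0,t_0}\|c$ and $e_\kappa=r_{\kappa,t_0}/\|r_{\kappa,t_0}\|$. Let $X$ be the $N\times t_0$ data matrix. On $\mathcal F_{t_0}$,
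\[
dQ_\kappa/dQ_\infty=F_\theta(Xe_\kappa).
\]
This density is absolutely continuous in $\kappa$. At noninteger $\kappa$ its score is $\langle\nabla\log F_\theta(Xe_\kappa),X\dot e_\kappa\rangle$, where the dot is the derivative in $\kappa$. Since $\dot e_\kappa\perp e_\kappa$, under $Q_\kappa$ the vector $X\dot e_\kappa$ is $\mathcal N(0,\|\dot e_\kappa\|^2I_N)$ and independent of $Xe_\kappa$. So the score has mean zero and variance $\bar J(\theta)\|\dot e_\kappa\|^2$. With $r=r_{\kappa,t_0}$, uniformly on $\mathcal I$,
\[
\|\dot e_\kappa\|^2=\frac{\|\dot r\|^2}{\|r\|^2}-\frac{\langle r,\dot r\rangle^2}{\|r\|^4}=\frac{3+o(1)}{D^2}-\frac{9+o(1)}{4D^2}\sim\frac3{4D^2}.
\]
Lemma \ref{lem:perm} with $x=L^{-1/4}$ and Lemma \ref{lem:reg}(c) give
\[
\bar J(\theta)\le J\big((1+2\sqrt\eta)\theta^*\big)+L^{3/4+o(1)}=(1+o(1))J^* .
\]
The variance of the score is therefore at most $(1+o(1))/V$.

We finish with the van Trees argument \cite{GL}, restricted to $B$. We may assume that the worst-case MSE is finite. Give $\kappa$ the squared cosine density $p$ on $\mathcal I$. It vanishes at the endpoints, and its Fisher information is $O((\eta D)^{-2})=o(1/V)$. For every $X$, integration by parts gives
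\[
\int_{\mathcal I}(\hat\kappa-\kappa)\,\partial_\kappa\{p(\kappa)F_\theta(Xe_\kappa)\}\,d\kappa=\int_{\mathcal I}p(\kappa)F_\theta(Xe_\kappa)\,d\kappa .
\]
Multiply by $\mathbf 1_B$, integrate with respect to $Q_\infty$, and apply the Cauchy--Schwarz inequality:
\[
\Big(\int p(\kappa)Q_\kappa(B)\,d\kappa\Big)^2\le\frac{1+o(1)}V\int p(\kappa)\,\E_{Q_\kappa}\{(\hat\kappa-\kappa)^2\mathbf 1_B\}\,d\kappa .
\]
The left side tends to one. The last integral is at most $\sup_{c'\in\mathcal B(c)}\MSE^{c'}(T,\hat\kappa)$, because $B\subset\{T>\kappa\}\subset\{T>k_0\}$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $\Theta$ have the limiting law $G$ and let $q=G*\phi$. Then $\int q\log(q/\phi)=\alpha$. The function $\psi(\vartheta)=\log\E e^{\vartheta g(Z)}$ is finite for $\vartheta<1$ and tends to infinity as $\vartheta\uparrow1$. Hence $\psi^*(y)=\sup_{0\le\vartheta<1}\{\vartheta y-\psi(\vartheta)\}$ is finite and continuous, and the supremum is attained. Let $y_1=\E g(\Theta+Z)\ge\E g(Z)$, and let $\vartheta$ attain $\psi^*(y_1)$. Then
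\[
\alpha-\psi^*(y_1)=\int q\log\frac{q}{e^{\vartheta g-\psi(\vartheta)}\phi}>0 .
\]
The inequality is strict because $\log(q/\phi)$ is Lipschitz and nonconstant, while $\vartheta g$ is zero or grows quadratically. Choose $y_2>y_1$ with $\psi^*(y_2)<\alpha$.

Let $b_2$ be the threshold of $\widetilde T_2$. Windows of length one give independent trials under $\PP_\infty$, so the ARL is at most $1/\PP\{\sum_ng(Z_n)\ge b_2\}$. By Cram\'er's theorem, $\widetilde T_2\in C(\gamma)$ forces $b_2\ge Ny_2$ for all large $\gamma$.

Since $g$ is even and convex, $\E g(u+Z)$ is continuous and nondecreasing in $|u|$. By (\ref{norm}) there is therefore a fixed $\varepsilon_1>0$ such that, under $\PP^c_0$ and for large $\gamma$, every sum $\sum_ng(U_{n,k,t})$ with $t\le(1+\varepsilon_1)D$ has mean at most $N(y_2-\varepsilon_1)$. Its terms are independent and uniformly subexponential. By Bernstein's inequality it reaches $b_2$ with probability at most $e^{-\varepsilon_2N}$, for a fixed $\varepsilon_2>0$. There are $O(D^2)=e^{o(N)}$ such windows. Hence $\PP^c_0\{\widetilde T_2>(1+\varepsilon_1)D\}\to1$.
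\end{proof}

\end{document}
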